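# Recommending under abandonment risks with improving estimates: An optimal algorithm and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform learns about a user while serving her, and she may leave at any time. Wang, Xie, Wang and Lui (2023) bound the reward lost by planning from a stream of estimated user models. Their bound multiplies the estimation error of every time slot by the user's expected lifetime. We give a planner that pays this factor only once, on the error at the moment of abandonment. It is optimistic about the patience levels at or above the current one and pessimistic about those below. When abandonment probabilities are comparable, its loss is at most a constant times the survival-weighted sum of the errors, with no dependence on a diameter, a mixing time or the number of states. This rate is minimax optimal for every nonincreasing error schedule in the natural range, and neither constant in our error terms can be lowered. We also determine exactly which transition graphs admit such a guarantee.

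**Keywords:** Recommendation; User abandonment; Reinforcement learning; Skip-free processes

## 1. Introduction

Consider a newsletter that decides each day how many advertisements to send to a subscriber. More advertisements bring more revenue, but they wear down her patience and may drive her away. The operator knows little about her when she joins and learns more as data from similar subscribers accumulate. Its first decisions therefore rest on its worst estimates, and their effects may last for the whole subscription.

Wang et al. [1] model the subscriber as an absorbing Markov decision process (MDP). She starts at the highest patience level and moves up or down by one level per slot. In slot $t$, counted from her arrival, a transfer learning oracle estimates her rewards within $\epsilon_t$ and her transitions within $\eta_t$. An $(\alpha,\beta)$-stable planner turns the estimate into a policy that is optimal within $\alpha\epsilon_t+\beta\eta_t$. Their main theorem states that, unless the oracle fails, the total loss is at most

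$$\sum_{t\ge0}(1-\gamma)^t\big[(\alpha\epsilon_t+\beta\eta_t)+(\alpha\epsilon_{t+1}+\beta\eta_{t+1})\big],\tag{1}$$

where $\gamma$ is the smallest abandonment probability. The constants of their LAR algorithm, evaluated at the true user, are $\alpha=2H$ and $\beta=2HB$. Here $H$ is the largest expected lifetime and $B$ is the largest expected total reward. So (1) charges each error $e_t=\epsilon_t+B\eta_t$ as though it lasted a lifetime. Example 1 shows why.

**Example 1.** A subscriber leaves with probability $0.001$ each day. Light advertising preserves her patience and earns $u$ per day. Heavy advertising lowers her patience for good and earns $v$ per day from then on. The first estimate is $(u,v)=(10,20)$, with error at most $10$, and later estimates are exact. A greedy, an optimistic and a pessimistic planner all advertise heavily on the first day. If the truth is $(20,10)$, they lose $10{,}000$. Waiting for one day costs at most $30$.

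In general the operator cannot wait, because every action may move the user at random. We show that the protection seen in Example 1 can nevertheless be obtained throughout the model of [1]. Let $T$ be the user's last slot and $H^*\le H$ the largest expected lifetime under an optimal policy. With an accurate oracle, our `SplitRL` algorithm loses at most

$$2\,\mathbb E\sum_{t=0}^{T}e_t+2(H^*-1)\,\mathbb E[e_T].$$

Our contributions are: (a) this guarantee, which saves a factor of order $H$ over (1) when abandonment probabilities are comparable and remains useful when $\gamma=0$; (b) matching lower bounds for its rate and its constants; (c) a characterization of the transition graphs on which the saving is possible.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the framework and the main theorem, and Section 5 constructs `SplitRL`. Section 6 presents the lower bounds and Section 7 concludes. All proofs are in Appendix A.

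## 2. Related works

Abandonment has been studied through threshold models [2], departing bandits [3] and stochastic path problems [4,5]. The regret bounds in these works accumulate over many users or episodes. For a single episode, the stochastic path bounds are at least as large as the optimal value. The closest work to ours is [1], whose model and estimation oracle we adopt.

For one fixed estimate, the simulation lemma [6], sharpened by Lobel and Parr [7], gives a loss of order $He_0$. It does not credit later improvements of the estimate. Results that allow the estimate to change have other costs or other benchmarks. Classical discounted adaptive control is asymptotic [8]. The analysis of UCRL2 pays the diameter at each policy change [9], and this term persists in its birth–death refinement [10]. Greedy planning with decreasing value functions pays an additive term that grows with the number of states and the horizon [11]. Sun et al. [12] plan robustly over shrinking model sets, with resets between episodes. Pla et al. [13] obtain improving estimates without exploration, but measure regret at the states that the learner actually reaches. We compare with the optimal policy from the initial state, along one trajectory, and assume no way to recover from a mistake.

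Our algorithm uses extended value iteration [9] and robust dynamic programming [14]. Decomposing a skip-free MDP by first passages is classical [15], and telescoping a decreasing potential appears in [11]. The advice to postpone irreversible steps while information arrives goes back to Arrow and Fisher [16] and Bernanke [17]. To our knowledge, splitting optimism and pessimism at the current state is new, as is the resulting removal of any cost for changing plans.

## 3. Model and problem formulation

We describe one user, then the operator's information and objective. The results apply to each user separately, so we omit the user index.

### 3.1. Modeling the user

The patience levels are $\mathcal S=\{0,\dots,S\}$, the absorbing state is $O$, and the action set $\mathcal A$ is finite. The user starts at $s_0=S$. Given the past, action $a$ at level $s$ earns mean reward $r(s,a)\in[-c,c]$. It moves her to level $s'$ with probability $p(s'|s,a)$, and to $O$ with the remaining probability $o(s,a)$. We write $p(s,a)$ for the substochastic vector $(p(s'|s,a))_{s'\in\mathcal S}$. Let $\gamma=\min o(s,a)$ and $\Gamma=\max o(s,a)$. The last slot before absorption is $T$.

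**Assumption 1 (Termination).** Every stationary policy reaches $O$ almost surely from every level.

**Assumption 2 (Gradual loss of patience).** $p(s'|s,a)=0$ whenever $s'<s-1$.

Both hold in [1], where positive feedback leads to $\min\{s+1,S\}$ and negative feedback leads to $\max\{s-1,0\}$. Assumption 2 also permits arbitrary upward jumps.

We use the following standard consequences of Assumption 1 [18]. The expected number of slots before absorption has a finite maximum $H$ over all policies and initial levels. Some deterministic stationary policy $\pi^*$ is optimal from every level. Its value satisfies $V^*(s)=\max_a\{r(s,a)+p(s,a)\cdot V^*\}$. Let $h(s)$ be the expected number of slots under $\pi^*$ from $s$, and let $H^*=\max_s h(s)$. Then $1\le H^*\le H\le1/\gamma$.

### 3.2. The operator's decision problem

**Definition 1.** Before each action, the estimation oracle reports $(\hat r_t,\hat p_t)$ and radii $(\epsilon_t,\eta_t)$, all of which may depend on the history. Slot $t$ is *accurate* if, for all $(s,a)$,

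$$|\hat r_t(s,a)-r(s,a)|\le\epsilon_t,\qquad \|\hat p_t(s,a)-p(s,a)\|_1\le\eta_t .$$

Let $\delta_t$ be the probability that slot $t$ is inaccurate, and let $\sigma$ be the first inaccurate slot ($\sigma=\infty$ if there is none).

The $\delta$-accurate oracle of [1] supplies this information for any chosen radii. We read its matrix norm as the maximum row sum.

The operator also knows a value bound $B$. We call $B$ *admissible* if

$$\|V^*\|_\infty\le B\qquad\text{and}\qquad\max_a\{r(s,a)+B\,o(s,a)\}\ge0\ \text{ for all }s .$$

With nonnegative rewards, every upper bound on $V^*$ is admissible. With signed rewards and $\gamma>0$, the bound $c/\gamma$ is admissible.

**Problem 1.** Choose actions from the history and the oracle's reports so as to minimize $\mathrm{Loss}=V^*(S)-\mathbb E\sum_{t=0}^Tr(s_t,a_t)$.

## 4. General algorithmic framework

We keep the estimation oracle of [1] and change what is required of the planner.

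### 4.1. Framework design

For each pair $(s,a)$, let $\mathcal C_t(s,a)$ be the set of pairs $(r',p')$ such that $p'$ is substochastic, vanishes below $s-1$, and

$$|r'-\hat r_\tau(s,a)|\le\epsilon_\tau,\qquad\|p'-\hat p_\tau(s,a)\|_1\le\eta_\tau\qquad\text{for all }\tau\le t .$$

These sets are compact and shrink with $t$. They contain the true parameters while $t<\sigma$. In each slot the operator updates them and passes them to the planner. If one is empty, it acts arbitrarily.

### 4.2. Theoretical analysis

Stability in the sense of [1] constrains each plan separately. Our requirement links consecutive plans through the price they put on each unit of patience.

**Definition 2.** Let $w_t,\Delta_t\ge0$ be determined by the history at slot $t$. A planner is *$(w,\Delta)$-priced* if, in each slot $t\le T$ with $t<\sigma$, the history determines a function $U_t$ on the levels $s\ge s_t-1$ and uniformly bounded prices $D_t(1),\dots,D_t(S)$ such that:

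- **(P1)** $D_t(k)\ge V^*(k)-V^*(k-1)$, and $D_t(k)\le D_{t-1}(k)$ if $t\ge1$.
- **(P2)** $U_t(k)-U_t(k-1)\le D_t(k)$ for $k>s_t$. If $s_t\ge1$, then $U_t(s_t)-U_t(s_t-1)=D_t(s_t)$.
- **(P3)** $r(s_t,a_t)+p(s_t,a_t)\cdot U_t\ge U_t(s_t)-w_t$.
- **(P4)** $V^*(s_t)-U_t(s_t)\le\Delta_t$.

**Lemma 1.** *Every $(w,\Delta)$-priced planner satisfies*

$$\mathrm{Loss}\le\mathbb E\Big[\sum_{t=0}^Tw_t+\Delta_T\Big]+2cH\,\mathbb P(\sigma\le T).$$

The prices may be far from correct, yet their errors do not enter the bound. The user starts at the top, so a unit of patience must be spent before it can be regained. By (P1), the planner never regains it at a higher price than the one at which it was spent.

Section 5 constructs a priced planner, which gives our main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $B$ is admissible. Let $e_t=\epsilon_t+B\eta_t$. Then `SplitRL` satisfies*

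$$\mathrm{Loss}\le2\,\mathbb E\sum_{t=0}^Te_t+2(H^*-1)\,\mathbb E[e_T]+2cH\,\mathbb P(\sigma\le T).\tag{2}$$

*In any slot with $2H\eta_t<1$, one may replace $e_t$ by $(\epsilon_t+\|V^*\|_\infty\eta_t)/(1-2H\eta_t)$.*

The algorithm needs neither the future radii nor any of $\gamma$, $H$ and $H^*$. The last sentence of the theorem shows that a crude $B$ costs at most a factor of two when $\eta_t\le1/(4H)$. If $\eta_0$ exceeds this threshold, (1) already exceeds half of the optimal value.

**Corollary 1.** *Let the radii be deterministic and put $\mathcal E=\sum_{t\ge0}(1-\gamma)^te_t$. Then*

$$\mathrm{Loss}\le\kappa\,\mathcal E+2cH\sum_t\delta_t,\qquad \kappa=2+2\Gamma(H^*-1)\le\min\{2H^*,\,2+2\Gamma/\gamma\}.$$

*If the reports are independent of the user's own randomness, then with probability at least $1-\sum_t\delta_t$ the loss conditional on the reports is at most $\kappa\mathcal E$.*

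For nonnegative rewards and $B=\|V^*\|_\infty$, the bound (1) for LAR is at least $2H\mathcal E$. Thus $\kappa\mathcal E$ is never larger. When the abandonment probability is constant, the coefficient drops from $2/\gamma$ to at most $4$. Table 1 gives three examples.

**Table 1.** Orders of the loss bounds for constant abandonment probability $\gamma\le1/2$.

| Error $e_t$ | Bound (1) | Keeping the first plan [6] | Theorem 1 |
|---|---|---|---|
| $e$ | $e/\gamma^2$ | $e/\gamma$ | $e/\gamma$ |
| $e/\sqrt{t+1}$ | $e/\gamma^{3/2}$ | $e/\gamma$ | $e/\sqrt\gamma$ |
| $e/(t+1)$ | $(e/\gamma)\log(1/\gamma)$ | $e/\gamma$ | $e\log(1/\gamma)$ |

## 5. The `SplitRL` algorithm

The planner makes two passes in each slot. Let $[x]_B$ be the projection of $x$ onto $[-B,B]$. For a function $v$ with values in $[-B,B]$, define

$$Q_t^+(s,a;v)=\max_{(r',p')\in\mathcal C_t(s,a)}(r'+p'\cdot v),\qquad Q_t^-(s,a;v)=\min_{(r',p')\in\mathcal C_t(s,a)}(r'+p'\cdot v),$$

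$$(F_t^\pm v)(s)=\Big[\max_aQ_t^\pm(s,a;v)\Big]_B .$$

Both operators are monotone, and $(F_t^\pm v)(s)$ depends only on the values of $v$ at levels $s-1$ and above. We use Tarski's theorem [19]: a monotone map $F$ of a closed box into itself has a least and a greatest fixed point. The least lies below every $v$ with $Fv\le v$, and the greatest lies above every $v$ with $v\le Fv$.

### 5.1. The pessimistic pass

Let $L_t$ be the least fixed point of $F_t^-$.

**Lemma 2.** *For $t<\sigma$ we have $L_t\le V^*$, and $L_{t-1}\le L_t$ if $t\ge1$.*

So $L_t$ is a lower bound on the optimal value that improves with time.

### 5.2. The optimistic pass

For $k\ge1$, let $U_t^k$ be the greatest function $v:\{k-1,\dots,S\}\to[-B,B]$ satisfying

$$v(k-1)=L_t(k-1),\qquad v(s)=(F_t^+v)(s)\quad\text{for }s\ge k.\tag{3}$$

This function values the user optimistically until her patience first falls below $k$, and pessimistically afterwards. Let $U_t^0$ be the greatest fixed point of $F_t^+$.

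> **Algorithm 1** `SplitRL`, slot $t$
>
> **Input:** the sets $\mathcal C_t$, the level $s_t$ and the bound $B$.
>
> 1. Compute $L_t$.
> 2. Compute $U_t=U_t^{s_t}$.
>
> **Output:** an action $a_t\in\arg\max_aQ_t^+(s_t,a;U_t)$.

**Theoretical guarantee.** The analysis uses the prices

$$D_t(k)=U_t^k(k)-L_t(k-1),\qquad k=1,\dots,S.$$

They have the following extremal property.

**Lemma 3.** *Let $t<\sigma$ and $k\ge1$. Suppose that $W:\{k-1,\dots,S\}\to[-B,B]$ satisfies $W(k-1)\ge L_t(k-1)$, and $W\le F_t^+W$ on $\{k,\dots,S\}$. Then $W(k)-W(k-1)\le D_t(k)$.*

Lemma 3 compares a price with the true marginal value, with later prices, and with plans made at lower levels. These three comparisons give (P1) and (P2).

**Theorem 2.** *Under the hypotheses of Theorem 1, `SplitRL` is $(w,\Delta)$-priced with $w_t=2e_t$ and $\Delta_t=2(H^*-1)e_t$. This holds for either choice of $e_t$ in Theorem 1.*

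**Computation.** Known closed constraints on the true model may be added to $\mathcal C_t$ without affecting the proofs. In the two-successor model of [1], each set is described by three intervals: one for the reward, and one each for the sum and the difference of the two probabilities. A sweep of either operator then costs $O(|\mathcal S||\mathcal A|)$.

If a lower bound $\gamma_0>0$ on $\gamma$ is known, imposing $\|p'\|_1\le1-\gamma_0$ makes both passes contractions. Then $N$ sweeps of each, from any warm start in the box, compute $U_t$ within $4B(1-\gamma_0)^N$. Acting on this approximation affects only (P3), where it adds $8B(1-\gamma_0)^N$ to $w_t$.

## 6. Lower bounds

We now ask what any planner can guarantee from the oracle's accuracy. In this section the radii are deterministic and every slot is accurate. The planner may randomize, know all radii in advance, and observe its rewards.

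**Theorem 3 (Every schedule).** *Fix $0<\gamma\le1/4$ and $B=c/\gamma$. Let the radii be nonincreasing, with $\epsilon_0\le c/2$ and $\eta_0\le\gamma/2$. Consider users in the model of [1] with rewards in $[0,c]$ and abandonment probabilities in $[\gamma,2\gamma]$. Let $\mathcal L$ be the supremum, over finite action sets, of the minimax loss against such users and accurate oracles. Then*

$$\mathcal E\le\mathcal L\le6\,\mathcal E .$$

The restrictions on the radii say only that they are no larger than what the parameter ranges already imply. The lower bound uses many actions. The next result needs only two.

**Theorem 4 (The constants).** *Let $x,y\ge0$. Suppose that a planner guarantees*

$$\mathrm{Loss}\le x\,\mathbb E\sum_{t=0}^T\epsilon_t+yH^*\,\mathbb E[\epsilon_T]$$

*for all users in the model of [1] with two levels, two actions, known transitions and rewards in $[0,1]$. Then $y\ge2$ and $x+y\ge4$.*

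Theorem 1 attains $x=y=2$. In particular, the lifetime factor on the last error is unavoidable, however large $x$ is.

We next examine the role of Assumption 2. Let $G$ be a finite directed graph with at least two vertices, a loop at every vertex, and a root from which every vertex is reachable. Consider MDPs that start at the root and move along edges of $G$, with known transitions, rewards in $[0,1]$ and constant abandonment probability $\gamma$. Let $K(G)$ be the infimum of the numbers $K$ for which a planner can guarantee $\mathrm{Loss}\le K\sum_t(1-\gamma)^t\epsilon_t$ for all such MDPs, all $\gamma\in(0,1)$ and all radii.

**Theorem 5 (The graphs).** *If the vertices can be numbered $0,\dots,S$ so that the root is $S$ and no edge descends by more than one, then $K(G)=4$. Otherwise $K(G)=\infty$.*

Finally, the improvement requires a new planner. A sharper analysis of the planners in [1] could not give it.

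**Proposition 1.** *Let $0<\epsilon\le\gamma\le1/2$. Each statement below holds for some two-level user with known transitions and constant abandonment probability $\gamma$, and some accurate oracle.*

*(i) With radii $(\epsilon,0,0,\dots)$, purely optimistic and purely pessimistic planning lose $\epsilon/\gamma$. So does every planner that ignores the radii and is optimal on exact estimates. `SplitRL` loses at most $4\epsilon$.*

*(ii) With constant radius $\epsilon$, acting optimally for the latest estimate loses at least $\epsilon/(12\gamma^2)$. `SplitRL` loses at most $4\epsilon/\gamma$.*

Part (i) covers every planner in the framework of [1] that is stable for all users. It also shows that access to the radii is necessary.

## 7. Conclusion

When patience starts at its maximum and falls gradually, a poor early estimate need not cost a lifetime of reward. `SplitRL` charges each estimate for one slot and pays the lifetime factor only at abandonment. The rate and the constants are optimal, and the structural assumption is necessary in the sense of Theorem 5. As in the main theorem of [1], the guarantee is relative to the estimation oracle. Designing exploration across users so that the radii shrink as fast as possible remains a separate problem.

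## Appendix A. Proofs

Let $\mathcal F_t$ be the history up to and including the reports and the action of slot $t$. Define the gap $g(s,a)=V^*(s)-r(s,a)-p(s,a)\cdot V^*\ge0$. Since $\mathbb E[T]<\infty$, telescoping $V^*(s_t)$ gives the standard performance difference identity

$$\mathrm{Loss}=\mathbb E\sum_{t=0}^Tg(s_t,a_t).\tag{4}$$

### A.1. Proof of Lemma 1

Let $I_t$ be the indicator of $\{t\le T,\ t<\sigma\}$. It is $\mathcal F_t$-measurable and nonincreasing in $t$. When $I_t=1$, define

$$\Phi_t(s)=\sum_{k=s+1}^S\big(D_t(k)-V^*(k)+V^*(k-1)\big),\qquad\Phi_t(O)=0 .$$

Then $\Phi_t(S)=0$. By (P1), $\Phi_t\ge0$, and $\Phi_t\le\Phi_{t-1}$ for $t\ge1$.

Fix such a slot. Write $s=s_t$, $p=p(s_t,a_t)$, $o_t=o(s_t,a_t)$ and $Z=U_t-V^*$. By (P2),

$$Z(s')-Z(s)\le\Phi_t(s)-\Phi_t(s')\qquad\text{for every level }s'\ge s-1.$$

For $s'>s$ this is a sum of the inequalities in (P2), and for $s'=s-1$ it is the equality in (P2). By Assumption 2, these levels contain the support of $p$. Using (P3), and then (P4) and $\Phi_t\ge0$, we obtain

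$$\begin{aligned}
g(s_t,a_t)&\le w_t+p\cdot Z-Z(s)\\
&=w_t-o_tZ(s)+\sum_{s'}p(s')\big(Z(s')-Z(s)\big)\\
&\le w_t+o_t\Delta_t+\Phi_t(s_t)-\mathbb E[\Phi_t(s_{t+1})\mid\mathcal F_t].
\end{aligned}\tag{5}$$

On every trajectory, and for every $m$ with $I_m=1$,

$$\sum_{t=0}^m\big(\Phi_t(s_t)-\Phi_t(s_{t+1})\big)=\Phi_0(S)+\sum_{t=1}^m(\Phi_t-\Phi_{t-1})(s_t)-\Phi_m(s_{m+1})\le0 .$$

Multiply (5) by $I_t$, sum over $t\le n$, take expectations and let $n\to\infty$. Since $o_t=\mathbb P(T=t\mid\mathcal F_t)$ on $\{t\le T\}$, this gives

$$\mathbb E\sum_tI_t\,g(s_t,a_t)\le\mathbb E\Big[\sum_{t=0}^Tw_t+\Delta_T\Big].$$

On $\{\sigma\le T\}$, the conditional expectation of the remaining gaps given $\mathcal F_\sigma$ equals $V^*(s_\sigma)$ minus the expected remaining reward. Each of these has absolute value at most $cH$. Now apply (4). ∎

### A.2. Proofs of Lemmas 2 and 3

For $t<\sigma$ the sets contain the truth and are nested. Also $\|V^*\|_\infty\le B$. Hence

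$$F_t^-V^*\le V^*\le F_t^+V^*,\qquad F_{t-1}^-\le F_t^-\le F_t^+\le F_{t-1}^+,\tag{6}$$

where the terms with index $t-1$ are omitted if $t=0$. In particular $F_t^-V^*\le V^*$ and $F_{t-1}^-L_t\le L_t$. Tarski's theorem gives Lemma 2.

For Lemma 3, let $d=W(k-1)-L_t(k-1)\ge0$ and $W'=\max\{W-d,-B\}$. Then $W'(k-1)=L_t(k-1)$ and $W\le W'+d$. Every $p'$ is substochastic, and the projection is monotone and 1-Lipschitz. Therefore, on $\{k,\dots,S\}$,

$$W\le F_t^+W\le F_t^+W'+d .$$

Together with $F_t^+W'\ge-B$, this gives $W'\le F_t^+W'$ on these levels. Tarski's theorem applied to (3) gives $W'\le U_t^k$. Thus $W(k)-d\le U_t^k(k)$, which is the claim. ∎

### A.3. Proofs of Theorem 2, Theorem 1 and Corollary 1

Fix $t\le T$ with $t<\sigma$. Since $L_t=F_t^-L_t\le F_t^+L_t$, Tarski's theorem gives

$$U_t^k\ge L_t\quad\text{on the domain of }U_t^k,\text{ for every }k\ge0.\tag{7}$$

**(P1) and (P2).** We apply Lemma 3 three times.

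- Take $W=V^*$. The hypotheses follow from (6) and Lemma 2. Hence $V^*(k)-V^*(k-1)\le D_t(k)$.
- For $t\ge1$, apply the lemma at slot $t-1$ with $W=U_t^k$. We have $W=F_t^+W\le F_{t-1}^+W$ on $\{k,\dots,S\}$, and $W(k-1)=L_t(k-1)\ge L_{t-1}(k-1)$. Hence $D_t(k)\le D_{t-1}(k)$.
- For $k>s_t$, take $W=U_t$. The hypotheses follow from the definition of $U_t$ and (7). Hence $U_t(k)-U_t(k-1)\le D_t(k)$.

The equality in (P2) is the definition of $D_t(s_t)$.

**(P3).** Put $M=\max\{\|L_t\|_\infty,\|U_t\|_\infty\}$ and $w=2(\epsilon_t+M\eta_t)$. For $v\in\{L_t,U_t\}$, the quantity $r'+p'\cdot v$ varies by at most $w$ over $\mathcal C_t(s,a)$.

Let $s\ge s_t$, and let $a_s$ maximize $Q_t^+(s,\cdot\,;U_t)$, choosing the played action at $s=s_t$. Admissibility gives

$$Q_t^+(s,a_s;U_t)\ge\max_a\{r(s,a)-(1-o(s,a))B\}\ge-B .$$

The projection therefore does not increase this number, and

$$U_t(s)\le Q_t^+(s,a_s;U_t)\le r(s,a_s)+p(s,a_s)\cdot U_t+w.\tag{8}$$

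At $s=s_t$ this is (P3), with $w$ in place of $w_t$.

**(P4).** Let $r^*$ and $P^*$ be the reward vector and the substochastic transition matrix of $\pi^*$. Put $Y=V^*-L_t\ge0$. Since $V^*=r^*+P^*V^*\le B$,

$$L_t\ge\min\{B,\ r^*+P^*L_t-w\}=V^*-P^*Y-w .$$

Thus $Y\le w+P^*Y$. Iterating and using $(P^*)^n\to0$ gives $Y\le wh$. By (7),

$$U_t(s_t)\ge\min\{B,\ (r^*+P^*L_t)(s_t)\}=V^*(s_t)-(P^*Y)(s_t).$$

As $P^*h=h-1$, we conclude that $V^*(s_t)-U_t(s_t)\le(H^*-1)w$.

**The size of $w$.** Since $M\le B$, we have $w\le2(\epsilon_t+B\eta_t)$.

For the second choice of $e_t$, let $X=(U_t-V^*)^+$ on the levels $s\ge s_t$, and let $X=0$ below. If $s_t\ge1$, then $U_t(s_t-1)\le V^*(s_t-1)$ by Lemma 2. So (8) and the Bellman equation give $X\le w+P^\pi X$, where $\pi$ is any stationary policy that plays $a_s$ at each $s\ge s_t$. Hence $X\le Hw$.

Combining this with $V^*-Hw\le L_t\le V^*$ and (7) gives $M\le\|V^*\|_\infty+Hw$. Consequently

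$$w\le2(\epsilon_t+\|V^*\|_\infty\eta_t)+2H\eta_tw .$$

So $w\le2e_t$ for either choice of $e_t$. This proves Theorem 2, and Lemma 1 then gives Theorem 1.

For Corollary 1, the bound $\mathbb P(T\ge t)\le(1-\gamma)^t$ gives

$$\mathbb E\sum_{t=0}^Te_t\le\mathcal E,\qquad\mathbb E[e_T]=\mathbb E\sum_{t=0}^To(s_t,a_t)e_t\le\Gamma\mathcal E .$$

Also $\mathbb P(\sigma\le T)\le\sum_t\delta_t$. For the last assertion, condition on the whole sequence of reports. With probability at least $1-\sum_t\delta_t$ all of them are accurate, and Theorem 1 then applies with $\sigma=\infty$. ∎

### A.4. Proof of Theorem 3

The upper bound follows from Corollary 1, since $\Gamma H^*\le2$.

For the lower bound, let every action receive positive feedback whenever the user stays, so that she remains at level $S$. Her reward in such a slot is a deterministic function of the action.

Fix $n\ge0$ and $\theta\in(0,1)$. Give the actions independent ranks $\ell_a\in\{0,\dots,n+1\}$ with $\mathbb P(\ell_a\ge j)=\theta^j$. An action of rank $j\le n$ has mean reward $c-2\epsilon_j$ and abandonment probability $\gamma+2\eta_j$. An action of rank $n+1$ has mean reward $c$ and abandonment probability $\gamma$. If such an action exists, then $V^*(S)=B$.

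In slot $t\le n$, the oracle reports the truth for actions of rank less than $t$. For all other actions it reports reward $c-\epsilon_t$ and abandonment probability $\gamma+\eta_t$. After slot $n$ it reports the truth. The reports are accurate because the radii are nonincreasing.

The ranks and the planner's random seed determine the actions $a_0,a_1,\dots$ that it takes as long as the user stays. Call slot $t\le n$ *lucky* if $\ell_{a_t}>t$. If no earlier slot is lucky, all actions played so far have rank less than $t$. So the event that no earlier slot is lucky, and the choice $a_t$ on that event, are determined by the seed and the values $\min\{\ell_a,t\}$. Given these, each action has rank greater than $t$ with probability at most $\theta$. Hence, with probability at least

$$q=1-(n+1)\theta-(1-\theta^{n+1})^{|\mathcal A|},$$

no slot is lucky and some action has rank $n+1$.

On this event, each $a_t$ with $t\le n$ has reward at most $c-2\epsilon_t$ and abandonment probability at least $\gamma+2\eta_t$. Rewards are nonnegative, so the total reward is largest when these bounds are attained and rank $n+1$ is played afterwards. The gap in slot $t\le n$ is then

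$$B-(c-2\epsilon_t)-(1-\gamma-2\eta_t)B=2e_t .$$

The user reaches that slot with probability at least $(1-2\gamma)^t$. The loss is always nonnegative, so its average over the ranks is at least $2q\sum_{t\le n}(1-2\gamma)^te_t$. Let $|\mathcal A|\to\infty$, then $\theta\to0$, then $n\to\infty$. We obtain $\mathcal L\ge2\sum_t(1-2\gamma)^te_t$.

Finally, $e_t$ is nonincreasing, and a geometric variable with parameter $2\gamma$ is stochastically smaller than one with parameter $\gamma$. Thus $2\gamma\sum_t(1-2\gamma)^te_t\ge\gamma\mathcal E$. ∎

### A.5. Proof of Theorem 4

Define a user $\mathcal M(u,v)$ with levels $\{0,1\}$ and constant abandonment probability $\gamma$. At level 1, the action *keep* earns $u$ and receives positive feedback. The action *push* earns $v$ and receives negative feedback. At level 0, both actions earn $v$ and receive negative feedback. If $v>u$, the gap of keep is $v-u$. If $u>v$, the gap of push is $(u-v)/\gamma$.

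**The bound $x+y\ge4$.** Take radii $(\epsilon,0,0,\dots)$ with $\epsilon=1/4$, and let $\lambda=\epsilon\sqrt\gamma$. The estimate $(\epsilon,3\epsilon-\lambda)$ is accurate for both $\mathcal M(0,4\epsilon-\lambda)$ and $\mathcal M(2\epsilon,2\epsilon-\lambda)$. For both users the assumed guarantee equals $(x+y)\epsilon$. If the planner pushes in slot 0 with probability $z$, then (4) gives

$$(1-z)(4-\sqrt\gamma)\le x+y,\qquad z/\sqrt\gamma\le x+y .$$

As $\gamma\to0$, the second inequality forces $z\to0$. The first then gives $x+y\ge4$.

**The bound $y\ge2$.** Suppose that $y<2$, and put $\rho=(2-y)/4$. Let all feedback be negative. At level 1, a mild action has reward $0$ and abandonment probability $\gamma$. An aggressive action has reward $\rho$ and abandonment probability $1/2$. Level 0 has abandonment probability $\gamma$ and reward $v\in\{0,2\gamma\}$, where $\gamma$ is small.

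The radii are $(\gamma,0,0,\dots)$, and the first estimate of $v$ is $\gamma$. Let $z$ be the probability of the aggressive action in slot 0. Since $H^*\le1/\gamma$ and $\mathbb P(T=0)\le z/2+\gamma$, the assumed guarantee is at most $(x+y)\gamma+yz/2$.

If $v=2\gamma$, the aggressive action has gap $1-\rho-2\gamma$. Since $1-y/2=2\rho$, this gives $z(\rho-2\gamma)\le(x+y)\gamma$. So $z\to0$ as $\gamma\to0$.

If $v=0$, the mild action has gap $\rho$. This gives $(1-z)\rho\le(x+y)\gamma+yz/2$, which fails for small $\gamma$. ∎

### A.6. Proof of Theorem 5

Suppose that the numbering exists. Corollary 1 with $B=1/\gamma$ gives $K(G)\le4$. By reachability there is an edge from $S$ to $S-1$, so $G$ supports the users $\mathcal M(u,v)$. The first part of A.5 gives $K(G)\ge4$.

Suppose that no such numbering exists. Let $v_1$ be the root. As long as $v_k$ has exactly one out-neighbor outside $\{v_1,\dots,v_k\}$, call it $v_{k+1}$ and continue. Say the process stops at $v_k$.

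For $i<k$, every edge from $v_i$ ends in $\{v_1,\dots,v_{i+1}\}$. If the list contained all vertices, numbering it in reverse would give the excluded numbering. So some vertex is missing, and by reachability some edge leaves the list. That edge must start at $v_k$. Since the process stopped, $v_k$ has at least two out-neighbors outside the list.

Let the user move along $v_1,\dots,v_k$. In slot $k-1$, the action selects one of these two neighbors, where she remains until abandonment. One neighbor pays $1$ per slot, and all other rewards are $0$. Before slot $k$, the oracle reports $1/2$ for both neighbors, with radius $1/2$. From slot $k$ on it is exact, with radius $0$.

For one of the two placements of the reward, the planner chooses wrongly with probability at least $1/2$. Its loss is then at least $(1-\gamma)^k/(2\gamma)$, whereas $\sum_t(1-\gamma)^t\epsilon_t\le k/2$. Letting $\gamma\to0$ gives $K(G)=\infty$. ∎

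### A.7. Proof of Proposition 1

Both bounds for `SplitRL` follow from Corollary 1.

(i) Let the user be $\mathcal M(2\epsilon,\epsilon)$ and let the first estimate be $(\epsilon,2\epsilon)$. Push is the unique optimal first action for the estimate. It remains so when all rewards are raised by $\epsilon$ or lowered by $\epsilon$. Each listed planner therefore pushes and loses $\epsilon/\gamma$.

(ii) At both levels, let the action *up* receive positive feedback and the action *down* receive negative feedback. Put $\lambda=(1-\gamma)\epsilon/(2\gamma)$. All rewards equal $1/2$, except that $r(0,\text{up})=1/2-\lambda$. Then $V^*\equiv1/(2\gamma)$, and the only positive gap is $g(0,\text{up})=\lambda$.

The oracle is exact except for $r(1,\text{up})$, which it reports as $1/2-\epsilon$ in even slots and $1/2+\epsilon$ in odd slots. In an even slot at level 1, the planner plays down. In an odd slot at level 0, the estimated value of up is

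$$\tfrac12-\lambda+(1-\gamma)\frac{1/2+\epsilon}{\gamma}=\frac1{2\gamma}+\lambda .$$

This exceeds the value of playing down forever, so the planner plays up. It thus pays $\lambda$ in every odd slot, and

$$\mathrm{Loss}=\lambda\sum_{t\text{ odd}}(1-\gamma)^t=\frac{(1-\gamma)^2\,\epsilon}{2(2-\gamma)\gamma^2}\ge\frac{\epsilon}{12\gamma^2}.\qquad∎$$
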